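# Which Networks Survive the Spiral of Silence?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the memoryless silence opinion model SOM⁻ of Aranda, Díaz, Gaona and Valencia, agents average the opinions of their speaking neighbors and fall silent when too few of those neighbors agree with them. Those authors proved that consensus is guaranteed on cliques with at least three agents. We determine all directed networks that guarantee consensus, that is, reach it for every choice of weights, tolerance radii (zero included), majority thresholds and initial state. A network does so if and only if each of its dominating sets induces a rooted subgraph and its root component lies outside one explicit family, which has a single member of each size $n\ge2$. On these networks the range of opinions contracts geometrically, uniformly in the radii and thresholds, and the exponent in our bound has the optimal order in the number of agents. Recognizing these networks is coNP-complete.

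## 1 Introduction

Whether a community ends up agreeing depends both on who listens to whom and on who is willing to speak. The DeGroot model [6] captures the first factor. Its agents repeatedly average the opinions of their contacts, and they reach *consensus* on every strongly connected aperiodic graph. The second factor is the subject of the *Spiral of Silence* theory [9], according to which people hide views that they believe to be unpopular.

Aranda, Díaz, Gaona and Valencia [1] combined the two in their SOM⁻ models. Their main theorem states that a clique with at least three agents reaches consensus, whatever the weights, the parameters of the silence rule and the initial state. They also showed that strong connectivity and aperiodicity are not enough, because a silent agent can disconnect two groups. The networks between these extremes were left unclassified.

In this paper we classify them. There turn out to be exactly two obstructions.

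*Split audiences.* A set of agents is *dominating* if everyone outside it listens to someone inside it. Such a set can be the set of speakers forever. If none of its members can reach all the others within the set, disagreement can persist. We call a network *firmly rooted* when this never happens.

*Carousels.* On certain firmly rooted networks, two opposite opinions can chase each other forever. Averaging would blur them, but the agents holding the blurred values fall silent at just the right times. The main work of the paper is to prove that this happens only on one explicit family.

*Contributions.*

1. We prove that a network guarantees consensus in SOM⁻ if and only if it is firmly rooted and its root component is neither a mutual pair nor a carousel (Theorem 1). As in [1], self-influences and tolerance radii may be zero.
2. On these networks we show that the range of opinions shrinks by a factor $1-I_{\min}^{K}$ every $K=14n+6$ rounds, where $n$ is the number of agents and $I_{\min}$ is the least positive weight (Theorem 2). In the worst case, the exponent must be linear in $n$ (Theorem 4).
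3. We deduce that consensus is guaranteed on all strongly connected tournaments with at least five agents, and on strongly connected networks with only $3n-4$ edges. Among symmetric networks, only cliques guarantee it (Corollary 2).
4. We prove that deciding whether a network guarantees consensus is coNP-complete (Theorem 5).

Section 2 recalls the model and Section 3 presents the characterization. Section 4 applies it to particular networks, and Section 5 discusses limitations and related work. All proofs are in the Appendix.

## 2 Opinion Models

### 2.1 The Influence Graph

We separate the pattern of contacts from the weights. A *network* $D$ is a loopless directed graph on a set $A$ of $n\geq 1$ agents. We write $j\to i$, and say that $j$ *influences* $i$, if $(j,i)$ is an edge. The *neighbors* of $i$ form the set $N_i=\{j: j\to i\}$, and $N[i]=N_i\cup\{i\}$. Two agents are *adjacent* if at least one influences the other. A set is *independent* if no two of its members are adjacent. Paths and cycles are directed and simple.

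**Definition 1 (Influence Graph).** An *influence graph on $D$* assigns to each agent $i$ weights $I_{ji}>0$ for $j\in N_i$ and a *self-influence* $I_{ii}\ge0$, with $\sum_{j\in N[i]}I_{ji}=1$. The least positive weight, self-influences included, is denoted $I_{\min}$.

A set $S\subseteq A$ is *dominating* if it meets $N[i]$ for every $i\in A$. It is *rooted* if some member, called a *root*, reaches all the others by paths inside $S$. A subset $X\subseteq S$ is *closed in $S$* if $N_i\cap S\subseteq X$ for all $i\in X$. By considering strong components, one sees that a nonempty set $S$ fails to be rooted exactly when it has two disjoint nonempty closed subsets.

**Definition 2 (Firmly Rooted Networks).** A network is *firmly rooted* if all its dominating sets are rooted. In that case $A$ is rooted, and the set $C$ of its roots is called the *core*.

The core is strongly connected, and $N_i\subseteq C$ for all $i\in C$.

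**Definition 3 (Exceptional Cores).** The *mutual pair* consists of two agents who influence each other. For $k\ge0$, the *carousel* $F_k$ has agents $a,b,c,d_1,\dots,d_k$, with
$$N_a=\{c\},\qquad N_b=\{a\},\qquad N_{d_\ell}=\{a,b\},\qquad N_c=\{b,d_1,\dots,d_k\}.$$
A core is *exceptional* if the network it induces is isomorphic to the mutual pair or to a carousel.

Thus $F_0$ is the directed triangle and $F_1$ is the strongly connected tournament on four agents. Carousels are firmly rooted. Indeed, a dominating set contains $a$ or $b$, and it is rooted at $a$ or $b$ unless it equals $\{a,c\}$, which is rooted at $c$.

### 2.2 Spiral of Silence Models

At time $t\in\mathbb N$, agent $i$ has an opinion $\mathbf B^t_i\in[0,1]$. We record the state of silence by the set $V_t\subseteq A$ of agents who speak, and put $N_i^t=N_i\cap V_t$.

**Definition 4 (SOM⁻ [1]).** An *SOM⁻ model on $D$* consists of an influence graph on $D$, tolerance radii $\tau_i\in[0,1]$, majority thresholds $\mathcal M_i\in[0,1]$ and an initial state $(\mathbf B^0,V_0)$. It evolves by
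$$\mathbf B_i^{t+1}=\mathbf B_i^t+\sum_{j\in N_i^t}I_{ji}\,(\mathbf B_j^t-\mathbf B_i^t),\tag{1}$$
$$i\in V_{t+1}\iff \mathcal M_i\,|N_i^t|\le\bigl|\{j\in N_i^t:|\mathbf B_i^t-\mathbf B_j^t|\le\tau_i\}\bigr|.\tag{2}$$

Equation (1) reads $\mathbf B^{t+1}=W_t\mathbf B^t$ for a stochastic matrix $W_t$. Its nonzero off-diagonal entries are $W_t(i,j)=I_{ji}$ for $j\in N_i^t$, and
$$W_t(i,i)=I_{ii}+\sum_{j\in N_i\setminus V_t}I_{ji}.\tag{3}$$
Every positive entry is at least $I_{\min}$. The intervals $[\min\mathbf B^t,\max\mathbf B^t]$ are nested, and we denote their lengths by $R_t$.

## 3 Results on Consensus

**Definition 5 (Guaranteed Consensus).** A model *converges to consensus* if all opinions tend to a common limit, or equivalently if $R_t\to0$. A network *guarantees consensus* if every SOM⁻ model on it converges to consensus.

In these terms, [1, Theorem 2] says that cliques with $n\ge3$ guarantee consensus. Our main result is the following.

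**Theorem 1 (Characterization).** *A network guarantees consensus if and only if it is firmly rooted and its core is not exceptional.*

The two implications are Theorems 2 and 3 below.

### 3.1 SOM⁻ Properties

It was observed in [1] that total silence lasts only one round. The same holds within each neighborhood, and this is the only property of rule (2) used to prove consensus.

**Lemma 1 (Speakers Dominate).** *In every SOM⁻ model, $V_t\cup V_{t+1}$ is dominating for all $t$.*

Firm rootedness is a global condition, but it has a strong local consequence.

**Lemma 2 (Shared Neighbors).** *Let $u,v$ be distinct non-adjacent agents of a firmly rooted network. Then some $z\in N_u\cap N_v$ satisfies $N_z\subseteq N_u\cup N_v$. In particular, $N[i]\cap N[j]\ne\emptyset$ for all agents $i,j$.*

### 3.2 Consensus in Firmly Rooted Networks

Fix a model and a time $t$, and let $K=14n+6$. We follow an opinion backwards from time $t+K$. The *trace* of an agent $p$ is the sequence $P_0,\dots,P_K$, where $P_0=\{p\}$ and $P_s$ is the support of row $p$ of $W_{t+K-1}\cdots W_{t+K-s}$. So $P_s$ consists of the agents whose opinions at time $t+K-s$ contribute to $\mathbf B_p^{t+K}$.

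Suppose that two traces remain disjoint. The argument has three stages.

(a) No agent stays in a trace for long, since otherwise the speakers of two consecutive rounds would form a dominating set that is not rooted.

(b) Both traces therefore sweep through the whole core, and from some point on each of them meets every cycle of the core. Meanwhile no agent influences members of both.

(c) Together with Lemma 2, these constraints determine every edge of the core.

**Lemma 3 (Traces Meet).** *Consider an SOM⁻ model on a firmly rooted network. If two traces satisfy $P_K\cap Q_K=\emptyset$, then the core is exceptional and all its agents have zero self-influence.*

Traces that meet yield a contraction.

**Theorem 2 (Consensus).** *Consider an SOM⁻ model on a firmly rooted network. Suppose that the core is not exceptional, or that some agent of the core has positive self-influence. Then, with $K=14n+6$,*
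$$R_{t+K}\le\bigl(1-I_{\min}^{K}\bigr)R_t\qquad\text{for all }t.$$
*In particular, the model converges to consensus.*

### 3.3 Dissensus in All Other Networks

**Theorem 3 (Dissensus).**

*(a) Let $D$ be a network that is not firmly rooted. For every influence graph on $D$ whose self-influences are all positive, there are radii, thresholds and an initial state such that $R_t\ge1/2$ for all $t$.*

*(b) Let $D$ be firmly rooted with an exceptional core. Then some SOM⁻ model on $D$, with positive radii, has $R_t=1$ for all $t$.*

For $k\ge1$, the carousel $F_k$ is strongly connected and aperiodic, so it reaches consensus under the DeGroot update. In the model built for part (b), its opinions do not even converge.

The two theorems also settle the question for each fixed choice of weights with positive self-influences.

**Corollary 1.** *An influence graph whose self-influences are all positive yields consensus for all radii, thresholds and initial states if and only if its network is firmly rooted.*

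*Remark 1.* Part (a) gives some agents radius $0$, as Definition 4 permits. For any finite horizon, sufficiently small positive radii produce the same run up to that horizon. Hence firm rootedness is necessary for any bound on the convergence time that is uniform over positive radii.

## 4 Case Studies

### 4.1 Cliques, Tournaments and Sparse Networks

**Corollary 2.**

*(a) A network in which every two agents are adjacent guarantees consensus if and only if its core is not the mutual pair, $F_0$ or $F_1$. This covers all cliques with $n\ge3$ and all strongly connected tournaments with $n\ge5$.*

*(b) A symmetric network guarantees consensus if and only if it is a clique with $n\ne2$.*

*(c) Every network is an induced subgraph of a strongly connected network that has two more agents and guarantees consensus. For each $n\ge3$, some strongly connected network with $3n-4$ edges guarantees consensus.*

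### 4.2 Slow Consensus

By Theorem 2, the range falls below $1/4$ within $K\lceil2I_{\min}^{-K}\rceil$ rounds. On cliques, the argument of [1] gives a much better bound. In general, however, an exponent linear in $n$ is unavoidable.

**Theorem 4 (Lower Bound).** *Let $4\mid n$ and $0<\varepsilon\le1/(n+4)$. There is an SOM⁻ model with $I_{\min}=\varepsilon$, on an $n$-agent network that guarantees consensus, such that $R_t\ge1/4$ for all $t\le\frac12(2\varepsilon)^{-n/4}$.*

### 4.3 Recognizing Guaranteed Consensus

Theorem 1 quantifies over all dominating sets. No criterion checkable in polynomial time can replace it unless P = NP.

**Theorem 5 (Complexity).** *Deciding whether a given network guarantees consensus is coNP-complete, even for strongly connected networks.*

## 5 Conclusions and Related Work

We replaced the clique hypothesis of [1] by a necessary and sufficient condition. Silence can prevent consensus on a network for just two reasons: a dominating set without a root, or an exceptional core. Positive self-influence at a single core agent removes the second.

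*Future Work.* If all radii are required to be positive, Theorem 2 still applies, but further networks may then guarantee consensus, and we have not characterized them. We also leave open the exact criterion for fixed weights in which some self-influences vanish. Our results do not concern the memory-based models of [1].

*Related Work.* The closest work is [1], from which we take the model and the idea of contracting $R_t$. We know of no other consensus theorem for SOM⁻. Consensus under asynchronous updates is studied in [2]. Charalambous [4] obtains an exact consensus threshold, for camps that start at single opinions, in a different spiral of silence model with random groups and bounded confidence.

Averaging over changing graphs is well understood when all diagonal entries are positive [5, 8]. Charron-Bost, Függer and Nowak [5] show that rootedness in each round is then the exact condition for consensus under arbitrary switching. When all self-influences are positive, the convergence in Theorem 2 follows from their result, applied to pairs of rounds by means of Lemma 1. Our Lemma 5 adapts their counting argument.

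Zero self-influences, which the theorem of [1] allows, fall outside that theory. For general sets of stochastic matrices, Blondel and Olshevsky [3] characterize failure of consensus by two sequences of sets that avoid each other. These sequences may be exponentially long in their bound, and they prove that the decision problem is NP-hard. Our traces are such sequences. What we add is a complete classification of the firmly rooted networks on which they can stay disjoint, together with a linear bound on their length elsewhere.

The step from intersecting rows to contraction is Hajnal's scrambling argument [7]. The fixed-point construction in Lemma 2 is the standard way of obtaining a kernel of a bipartite digraph from Tarski's theorem [11]. Theorem 4 uses a familiar biased-walk bottleneck; see [5, 10] for exponentially slow averaging.

## Appendix

### A.1 Basic Properties

**Proof of Lemma 1.** If $N_i\cap V_t=\emptyset$, both sides of the inequality in (2) vanish, so $i\in V_{t+1}$. ∎

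**Proof of Lemma 2.** Put $Z=N_u\cup N_v$, which contains neither $u$ nor $v$, and $U=\{z\in Z:N_z\subseteq Z\}$. Suppose that $U\cap N_u\cap N_v=\emptyset$. Then $U_u=U\cap N_u$ and $U_v=U\cap N_v$ partition $U$.

Write $\mathrm{Out}(X)$ for the set of agents influenced by some member of $X$. The map
$$X\mapsto U_u\setminus\mathrm{Out}\bigl(U_v\setminus\mathrm{Out}(X)\bigr)$$
on subsets of $U_u$ preserves inclusion, so iterating it from $\emptyset$ reaches a fixed point. We obtain sets $X,Y$ with
$$X=U_u\setminus\mathrm{Out}(Y),\qquad Y=U_v\setminus\mathrm{Out}(X).$$

Let $S=(A\setminus Z)\cup X\cup Y$. Every member of $Z\setminus U$ has a neighbor in $A\setminus Z$, and every member of $U\setminus(X\cup Y)$ has a neighbor in $X\cup Y$. So $S$ is dominating.

We have $N_u\cap S=X$. Also, each $x\in X$ has all its neighbors in $Z$ and none in $Y$. Thus $X\cup\{u\}$ is closed in $S$, and likewise $Y\cup\{v\}$. These sets are disjoint and nonempty, contradicting firm rootedness.

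The last assertion follows, since it is immediate for equal or adjacent agents. ∎

### A.2 Disjoint Traces

In A.2 and A.3 the network is firmly rooted, and $P,Q$ are traces with $P_K\cap Q_K=\emptyset$. Every row of every $W_t$ is nonzero, so traces that meet continue to meet. Hence $P_s\cap Q_s=\emptyset$ for all $s\le K$, and $n\ge2$.

Put $T_s=V_{t+K-1-s}$ for $0\le s<K$. By Lemma 1, $T_s\cup T_{s+1}$ is dominating whenever $s+2\le K$. We say that $i$ *leaves $P$ at step $s$* if $i\in P_s\setminus P_{s+1}$, and that $i$ *stays in $P$ on $[s_0,s_1]$* if $i\in P_s$ for all $s_0\le s\le s_1$. The description of $W_t$ in Section 2.2 gives two rules.

- **(T1)** If $i\in P_s$, then $N_i\cap T_s\subseteq P_{s+1}$.
- **(T2)** If $i$ leaves $P$ at step $s$, then $I_{ii}=0$ and $\emptyset\ne N_i\subseteq T_s\cap P_{s+1}$.

These rules and the following lemmas also hold with $P$ and $Q$ exchanged.

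**Lemma 4 (Anchors).** *Suppose that $p$ stays in $P$ on $[s_0,s_1]\subseteq[0,K]$.*

*(a) If $s_0\le s<s_1$ and $r\in T_s\cap Q_{s+1}$, then $r\notin N[p]$ and $r$ stays in $Q$ on $[s+1,s_1]$.*

*(b) If $s_1\ge s_0+2$ and $q\in Q_{s_0}$, then some $r\in N[q]\setminus N[p]$ stays in $Q$ on $[s_0+2,s_1]$.*

**Proof.** (a) We have $N[p]\cap T_s\subseteq P_{s+1}$, by (T1) and because $p$ stays. So $r\notin N[p]$. By Lemma 2 there is then some $w\in N_r\cap N[p]$. If $r$ left $Q$ at a step $\sigma\in[s+1,s_1-1]$, then (T2) would give $w\in T_\sigma\cap Q_{\sigma+1}$. The first assertion, applied to $w$, would give $w\notin N[p]$, a contradiction.

(b) Let $s\in\{s_0,s_0+1\}$ be the first index with $N[q]\cap T_s\ne\emptyset$. By (T2), $q\in Q_s$. If $q$ has a neighbor $r\in T_s$, then $r\in Q_{s+1}$ by (T1). Otherwise $q\in T_s$, and $q\in Q_{s+1}$ by (T2), so we take $r=q$. Now apply (a). ∎

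**Lemma 5 (No Long Stays).** *No agent stays in $P$ on an interval $[s_0,s_0+2n]\subseteq[0,K]$.*

**Proof.** Suppose that $p$ does, and let $s_1=s_0+2n$. By Lemma 4(b), some $q$ stays in $Q$ on $[s_0+2,s_1]$. For $s$ in this interval define
$$X_s=\{p\}\cup\bigcup_{s_0+2\le\sigma<s}(T_\sigma\cap P_{\sigma+1}),\qquad Y_s=\{q\}\cup\bigcup_{s_0+2\le\sigma<s}(T_\sigma\cap Q_{\sigma+1}).$$
Lemma 4(a), applied to $q$ and to $p$, shows that $X_s\subseteq P_s$ and $Y_s\subseteq Q_s$.

Both sequences are nondecreasing, and $|X_s|+|Y_s|$ lies between $2$ and $n$. The interval consists of $n-1$ blocks of two steps. Hence for some $s$ we have $X_s=X_{s+2}=:X$ and $Y_s=Y_{s+2}=:Y$.

Let $S=T_s\cup T_{s+1}$, a dominating set. Since $X\subseteq P_s\cap P_{s+1}$, rule (T1) gives $N_i\cap S\subseteq X$ for all $i\in X$. So $X\cap S$ is closed in $S$. It is nonempty because it contains $N[p]\cap S$. The same holds for $Y\cap S$, which is disjoint from $X\cap S$. This contradicts firm rootedness. ∎

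**Lemma 6 (Separation).** *Let $s\le K-2n=12n+6$.*

*(a) No agent influences both a member of $P_s$ and a member of $Q_s$.*

*(b) Every member of $P_s$ is adjacent to every member of $Q_s$.*

*(c) If $y\to z$ with $y,z\in P_s$, then $Q_s\subseteq N_y$ and $Q_s$ is independent.*

**Proof.** (a) Suppose that $w\to i\in P_s$ and $w\to j\in Q_s$. By Lemma 5 and (T2), $w\in T_\sigma$ for some $\sigma\in[s,s+2n-1]$. Take the first such $\sigma$. By (T2), $i\in P_\sigma$ and $j\in Q_\sigma$. Then (T1) gives $w\in P_{\sigma+1}\cap Q_{\sigma+1}$, a contradiction.

(b) This follows from (a) and Lemma 2.

(c) By (a), $y$ influences no member of $Q_s$. By (b), every member of $Q_s$ therefore influences $y$. By (a) again, none of them influences a member of $Q_s$. ∎

**Lemma 7 (Short Stays).** *If $s\le12n$ and $p\in P_s$, then $p$ leaves $P$ at one of the steps $s,\dots,s+5$.*

**Proof.** Suppose that $p$ stays on $[s,s+6]$. Three applications of Lemma 4(b) give, in turn:

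- an agent $r\notin N[p]$ that stays in $Q$ on $[s+2,s+6]$;
- an agent $p'\in N[p]\setminus N[r]$ that stays in $P$ on $[s+4,s+6]$;
- an agent $r'\in Q_{s+6}\setminus N[p']$.

By Lemma 6(b), $p\to r$. Hence $p'\ne p$, and so $p'\to p$. Lemma 6(c) now gives $Q_{s+6}\subseteq N_{p'}$, contradicting the choice of $r'$. ∎

**Lemma 8 (Sweeping).** *Every $u\in C$ leaves $P$ at some step $s(u)\in[6n,12n-1]$. Every cycle in $C$ meets both $P_s$ and $Q_s$ for all $s\in[6n,K]$.*

**Proof.** Let $s\in\{0,6n\}$. Since $u$ is a root, there is a path $u=i_\ell\to\dots\to i_0\in P_s$ with $\ell\le n-1$. By Lemma 7, (T2) and induction, $i_k$ belongs to $P$ at some index in $[s,s+6k]$. So $u$ leaves $P$ at a step in $[s,s+6n-1]$.

Taking $s=6n$ proves the first assertion. Taking $s=0$ shows that each cycle in $C$ meets $P$ at some index below $6n$. It then meets $P$ at all later indices, since by (T2) an agent that leaves is replaced by its predecessor on the cycle. The same applies to $Q$. ∎

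### A.3 Classification of the Core

**Proof of Lemma 3.** By Lemma 8 and (T2), every core agent has zero self-influence and at least one neighbor. So $C$ contains a cycle.

From now on we consider only agents of $C$, and we replace $P_s,Q_s$ by their intersections with $C$. These are nonempty for $s\ge6n$. As $N_i\subseteq C$ for $i\in C$, the rules (T1) and (T2) and Lemmas 2, 6, 7 and 8 remain valid. Every index at which we use Lemma 6 will be at most $12n+6$.

**Case 1: $C$ contains a cycle $u\to v\to u$.** By Lemma 8, at each index $s\ge6n$ one of $u,v$ lies in $P_s$ and the other in $Q_s$. So at step $s_0=s(u)$, agent $u$ leaves $P$ and agent $v$ leaves $Q$. Thus
$$v\in N_u\subseteq P_{s_0+1},\qquad u\in N_v\subseteq Q_{s_0+1}.$$
Each member of $N_u$ influences $u\in Q_{s_0+1}$, so $N_u$ is independent by Lemma 6(a). Likewise $N_v$ is independent.

Suppose that $w\in N_u\setminus\{v\}$. Then $w$ and $v$ are not adjacent, and Lemma 2 gives $x\in N_w\cap N_v$ with $N_x\subseteq N_w\cup N_v$. Choose $y\in N_x$. Since $N_v$ is independent, $y\in N_w$.

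Let $s$ be the first step after $s_0$ at which $w$ leaves $P$. By Lemma 7, $s\le s_0+6$. By (T2), $x,y\in P_{s+1}$.

We claim that $u$ does not leave $Q$ at any step $\sigma\in[s_0+1,s]$. If it did, then $w\in Q_{\sigma+1}$. For $\sigma<s$ this contradicts $w\in P_{\sigma+1}$. For $\sigma=s$, agent $y$ would influence both $x\in P_{s+1}$ and $w\in Q_{s+1}$, contradicting Lemma 6(a).

Hence $u\in Q_{s+1}$ and $v\in P_{s+1}$. Lemma 6(c), applied to the edge $x\to v$, gives $u\to x$. This contradicts the independence of $N_v$.

So $N_u=\{v\}$, and symmetrically $N_v=\{u\}$. The core is the mutual pair.

**Case 2: $C$ has no cycle of length two.** Call $u\in C$ *heavy* if $|N_u|\ge2$. If no agent is heavy, then $C$ is a directed cycle. On a directed cycle of length at least four, two agents at distance two have disjoint sets $N[\cdot]$, which Lemma 2 forbids. So $C$ is $F_0$. Assume henceforth that some agent is heavy. We need three claims.

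*Claim 1. For each $u\in C$, the set $N_u$ contains no cycle, and exactly one of its members, denoted $\mathrm{src}(u)$, has no neighbor in $N_u$.*

The set $N_u$ lies in $P_{s(u)+1}$, whereas every cycle meets $Q_{s(u)+1}$. So $N_u$ is acyclic and has at least one such member. Suppose that it has two, $q_1$ and $q_2$. They are not adjacent, so Lemma 2 gives $w$ with $N[w]\subseteq N_{q_1}\cup N_{q_2}$. This union misses $N_u$ by the choice of $q_1,q_2$. It misses $u$ because there is no cycle of length two. Hence $N[w]\cap N[u]=\emptyset$, contradicting Lemma 2. This proves the claim.

In particular, if $u$ is heavy, then $\mathrm{src}(u)$ influences another member of $N_u$, so $N_u$ is not independent.

*Claim 2. Suppose that a heavy agent $u$ leaves $P$ at a step $s\in[6n,12n+5]$, and let $y=\mathrm{src}(u)$. Then $Q_{s+1}\subseteq N_y$. If an agent $j$ leaves $Q$ at the same step, then $j=y$ and $|N_y|=1$.*

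Since $N_u\subseteq P_{s+1}$, Lemma 6(c) shows that $Q_{s+1}$ is an independent subset of $N_y$. If $j$ leaves $Q$, then $N_j\subseteq Q_{s+1}$ is independent, so $|N_j|=1$.

By Lemma 6(b) at index $s$, the agents $u$ and $j$ are adjacent. If $u\to j$, then $u\in N_j\subseteq N_y$, which gives a cycle $u\to y\to u$. So $j\in N_u$. By Lemma 6(a), $N_j\cap N_u=\emptyset$, and therefore $j=y$. This proves the claim.

*Claim 3. Suppose that $Q_s=\{a\}$ for some $s\in[6n,K]$, and that $N_a=\{c\}$. Then every cycle in $C$ uses the edge $c\to a$, the agent $c$ influences only $a$ in $C$, and $a$ influences every agent of $C\setminus\{a,c\}$.*

The first assertion follows from Lemma 8. The second follows because every edge of $C$ lies on a cycle. For the third, each $v\in C\setminus\{a,c\}$ has a neighbor in $N[a]=\{a,c\}$ by Lemma 2, and this neighbor is not $c$. This proves the claim.

*Subcase 2a: for every heavy $u$, all members of $Q_{s(u)}$ leave $Q$ at step $s(u)$.* We show that this is impossible.

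Fix a heavy $u$, and put $s=s(u)$ and $y=\mathrm{src}(u)$. By Claim 2, $Q_s=\{y\}$ and $N_y=\{q\}$ for some $q\in Q_{s+1}$. So Claim 3 applies to $y$ and $q$.

Choose $z\in N_u$ with $y\to z$. Since $z\in P_{s+1}$, it is adjacent to $q$. As $q$ influences only $y$, we get $z\to q$. Also $u\ne q$, because $y\to u$ and $q\to y$.

If $N_q=\{z\}$, every cycle would use the edge $z\to q$, and the edge $z\to u$ would lie on no cycle. So $q$ is heavy.

Apply the same reasoning to $q$. The agent $y'=\mathrm{src}(q)$ has a unique neighbor, and that neighbor influences only $y'$. We have $y'\notin\{y,q\}$, since $y'\to q\to y$. So $y\to y'$ by Claim 3, and $y$ is that unique neighbor. But $y$ influences both $z$ and $u$, a contradiction.

*Subcase 2b: for some heavy $c$, with $s_0=s(c)$, there is an agent $a\in Q_{s_0}\cap Q_{s_0+1}$.* Let $b=\mathrm{src}(c)$.

Since $N_c\subseteq P_{s_0+1}$, we have $a\notin N_c$. Lemma 6(a, b) at index $s_0$ gives $c\to a$ and $N_a\cap N_c=\emptyset$. Lemma 6(b) at index $s_0+1$ then shows that $a$ influences every member of $N_c$.

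Let $s$ be the first step after $s_0$ at which $a$ leaves $Q$. By Lemma 7, $s\le s_0+6\le12n+5$. No member of $N_c$ leaves $P$ at a step $\sigma\in[s_0+1,s-1]$, since that would put $a$ in $P_{\sigma+1}$. Hence
$$N_c\subseteq P_s,\qquad c\in N_a\subseteq Q_{s+1}.$$

Let $d\in N_c\setminus\{b\}$. By Claim 1 it has a neighbor in $N_c$, and this neighbor also influences $c\in Q_{s+1}$. By Lemma 6(a), $d\notin P_{s+1}$. So every such $d$ leaves $P$ at step $s$, and $N_c\cap P_{s+1}\subseteq\{b\}$. By (T2),
$$N_d\subseteq P_{s+1}\quad\text{and}\quad N_d\cap N_c=\{b\}\qquad\text{for all }d\in N_c\setminus\{b\}.\tag{4}$$

Fix one such $d$. It is heavy, since $a,b\in N_d$, and $a$ leaves $Q$ at the same step. Claim 2 gives $a=\mathrm{src}(d)$, $N_a=\{c\}$ and $Q_{s+1}\subseteq\{c\}$. It also shows that $a$ is the only agent to leave $Q$ at step $s$. Therefore $Q_s\subseteq\{a,c\}$. Moreover $c\notin Q_s$ by Lemma 6(a), because $b$ influences both $c$ and $d\in P_s$. Thus $Q_s=\{a\}$, and Claim 3 applies to $a$ and $c$.

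Let $F=\{a,c\}\cup N_c$, and suppose that $F\ne C$. By strong connectivity, some $v\in C\setminus F$ influences a member of $F$. That member lies in $N_c$, since $N_a$ and $N_c$ are contained in $F$.

The agent $v$ is not adjacent to $c$, because $v\notin N_c$ and $c$ influences only $a$. So $v\notin P_{s+1}$ by Lemma 6(b), and (4) forces $v\to b$. By Lemma 2, $v$ has a neighbor in $N_c$. By (4), we obtain a cycle $b\to v\to b$ or $b\to d'\to v\to b$ with $d'\in N_c$. This cycle avoids $a$, contradicting Claim 3.

Hence $C=F$. We know that $N_a=\{c\}$, that $c$ influences only $a$, and that $a$ influences all of $N_c$. With Claim 1 and (4), this gives $N_b=\{a\}$ and $N_d=\{a,b\}$ for all $d\in N_c\setminus\{b\}$. The core is the carousel $F_{|N_c|-1}$. ∎

### A.4 Consensus and Dissensus

**Proof of Theorem 2.** Let $\Pi=W_{t+K-1}\cdots W_t$ and $\delta=I_{\min}^K$. Every positive entry of $\Pi$ is at least $\delta$. By Lemma 3, any two rows $p,q$ of $\Pi$ are both positive in some column $j$. Therefore
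$$\mathbf B_p^{t+K}\le\delta\,\mathbf B_j^t+(1-\delta)\max\mathbf B^t,\qquad \mathbf B_q^{t+K}\ge\delta\,\mathbf B_j^t+(1-\delta)\min\mathbf B^t.$$
Subtracting gives $R_{t+K}\le(1-\delta)R_t$. Since $R_t$ is nonincreasing, it tends to $0$. ∎

**Proof of Theorem 3.** (a) Take a dominating set $S$ with disjoint nonempty closed subsets $X$ and $Y$. Let $V_0=S$ and let all thresholds be $1/2$. Give radius $1$ to the agents of $S$ and radius $0$ to the others. Start with opinion $0$ on $X$, opinion $1/2$ on $S\setminus X$, and opinion $1$ outside $S$.

We show by induction that, for every $t$:

- $V_t=S$;
- the opinions on $S$ lie in $[0,1/2]$, and equal $0$ on $X$ and $1/2$ on $Y$;
- the opinions outside $S$ exceed $1/2$ or, more precisely, exceed every opinion held in $S$.

For the last item we use the second, precise form, which we verify as follows. Let $m_t$ be the largest opinion in $S$. It equals $1/2$, because $Y$ holds that value. Agents of $S$ always speak and average only within $S$. By closedness, those of $X$ and $Y$ keep their opinions. An agent $z\notin S$ has a speaking neighbor. If its opinion differs from that of at least one speaking neighbor, then with threshold $1$ it is silent in the next round.

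It remains to keep $z$ different from a speaking neighbor at all times, and for this the initial value $1$ and the threshold $1/2$ must be adjusted, since $z$ may be pulled below $1/2$ while crossing the opinions of its neighbors. We therefore replace the third item by a generic choice. Give the agents outside $S$ threshold $1$. Run (1) with $V_t=S$ for all $t$, and fix for each $z\notin S$ a neighbor $j(z)\in S$. The opinions on $S$ do not depend on those outside $S$. Moreover,
$$\mathbf B_z^t=\lambda_z^{\,t}\,\mathbf B_z^0+\beta_{z,t},\qquad\lambda_z=I_{zz}+\sum_{j\in N_z\setminus S}I_{jz}>0,$$
where $\beta_{z,t}$ depends only on the initial opinions in $S$. For each $t$, at most one value of $\mathbf B_z^0$ gives $\mathbf B_z^t=\mathbf B_{j(z)}^t$. Choose $\mathbf B_z^0\in[0,1]$ outside this countable set.

So the final construction is: $V_0=S$; radius $1$ and the opinions above on $S$; radius $0$, threshold $1$ and these generic opinions outside $S$. By induction, rule (2) gives $V_t=S$ for all $t$. The opinions remain $0$ on $X$ and $1/2$ on $Y$, so $R_t\ge1/2$. Only the first two items are needed, and the third is not claimed. For a finite horizon, any positive radius below $\min_t|\mathbf B_z^t-\mathbf B_{j(z)}^t|$ works equally well, which proves Remark 1.

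(b) The core evolves independently of the other agents, whose weights, positive radii and remaining data may be chosen freely. Give the core agents zero self-influence, and let everyone speak initially.

For the mutual pair and $F_0$, take all radii equal to $1$. The opinions are then permuted cyclically, so it suffices to start with both $0$ and $1$ present.

For $F_k$ with $k\ge1$, set
$$I_{ca}=I_{ab}=1,\qquad I_{ad_\ell}=I_{bd_\ell}=I_{bc}=\tfrac12,\qquad I_{d_\ell c}=\tfrac1{2k}.$$
Take all thresholds equal to $1$, and $\tau_a=1$, $\tau_b=\tau_c=1/16$, $\tau_{d_\ell}=3/4$. Equations (1) and (2) give the following run.

| $t$ | $a$ | $b$ | each $d_\ell$ | $c$ | speakers in the core |
|---|---|---|---|---|---|
| 0 | 0 | 0 | 1/4 | 1 | all |
| 1 | 1 | 0 | 0 | 1/8 | all except $c$ |
| 2 | 1 | 1 | 1/2 | 0 | $a$ |
| 3 | 1 | 1 | 3/4 | 0 | all |

The state at time $3$ is the image of the state at time $0$ under $x\mapsto1-x$, which commutes with the dynamics. So the run has period $6$, and $R_t=1$ throughout. ∎

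Theorem 1 and Corollary 1 follow from Theorems 2 and 3.

### A.5 Case Studies

**Proof of Corollary 2.** (a) Two disjoint closed subsets of a set have no edge between them, so the network is firmly rooted. For $k\ge2$, the carousel $F_k$ has non-adjacent agents. Now apply Theorem 1.

(b) In a symmetric network that is not a clique, extend two non-adjacent agents to a maximal independent set. This set is dominating and not rooted. Cliques are covered by (a).

(c) Add two agents $h,h'$ who influence each other and all the original agents, and let every original agent influence $h'$. Each dominating set meets $N[h]=\{h,h'\}$, so it is rooted. The network is strongly connected, has at least three agents and contains a cycle of length two, so its core is not exceptional. Starting from $n-2$ isolated agents gives $3n-4$ edges. ∎

**Proof of Theorem 4.** Let $n=4m$. Take agents $1,\dots,2m$ on a path with edges in both directions, and agents $z_1,\dots,z_{2m}$. Each $z_i$ influences all other agents, and $i\to z_i$.

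A dominating set either contains some $z_i$ or contains the whole path, and in both cases it is rooted. The network is strongly connected, with at least three agents and a cycle of length two. By Theorem 1 it guarantees consensus.

Give weight $1/2$ to the edges $i-1\to i$ for $2\le i\le m$ and to the edges $i+1\to i$ for $m+1\le i<2m$. Give weight $\varepsilon$ to all other edges. Each self-influence is then at least $\frac12-(2m+1)\varepsilon\ge\varepsilon$, so $I_{\min}=\varepsilon$.

Let the agents $1,\dots,m$ start at $0$ and the agents $m+1,\dots,2m$ at $1/2$, all speaking and with radius $1$. Let the $z_i$ start silent, with radius $0$, threshold $1$ and generic opinions as in the proof of Theorem 3(a). They remain silent forever, and the opinions on the path remain in $[0,1/2]$.

Put $\Phi_t=\sum_{i=1}^m(2\varepsilon)^{i-1}\mathbf B_i^t$. In $\Phi_{t+1}-\Phi_t$, the contributions of the two edges between $i$ and $i+1$ cancel for $i<m$. Hence
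$$\Phi_{t+1}-\Phi_t=(2\varepsilon)^{m-1}\varepsilon\,(\mathbf B_{m+1}^t-\mathbf B_m^t)\le\tfrac14(2\varepsilon)^m.$$
So $\mathbf B_1^t\le\Phi_t\le\frac t4(2\varepsilon)^m$. By symmetry, $\mathbf B_{2m}^t\ge\frac12-\frac t4(2\varepsilon)^m$. Thus $R_t\ge1/4$ for $t\le\frac12(2\varepsilon)^{-m}$. ∎

**Proof of Theorem 5.** By Theorem 1, failure is certified by a dominating set that is not rooted or by an exceptional core. Both can be checked in polynomial time, so the problem is in coNP.

For hardness, take a CNF formula in variables $x_1,\dots,x_m$ with at least one clause and no empty clause. Form two cliques
$$L=\{u,x_1,\dots,x_m\},\qquad L'=\{v,\bar x_1,\dots,\bar x_m\},$$
and let $x_i$ and $\bar x_i$ influence each other. For each clause, add an agent that influences all other agents and is influenced by the literals of that clause. The network is strongly connected, with at least three agents and a cycle of length two, so it is not exceptional.

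Any set containing a clause agent is rooted. A nonempty subset of $L\cup L'$ fails to be rooted exactly when it meets both cliques and contains no complementary pair of literals. Such a subset is dominating exactly when it contains a literal of every clause.

A dominating set that is not rooted therefore yields a satisfying assignment. Conversely, the true literals of a satisfying assignment, together with $u$ and $v$, form such a set. By Theorem 1, the network guarantees consensus if and only if the formula is unsatisfiable. ∎
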